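\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Wc}{\mathcal{W}(\Omega,D)}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\range}{range}

\title{\bf A Nyquist Law for Timing Abstractions of Event-Triggered LTI Systems with Band-Limited Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conic timing abstraction of perturbed LTI systems with an $\mathcal{L}_2$-based triggering mechanism requires the perturbation to vanish with the state. Without this assumption a dwell time $h$ has to be enforced, and the abstraction certifies only the trivial event rate $1/h$. We replace the assumption on amplitude by one on bandwidth. The perturbation has spectrum in $[-\Omega,\Omega]$ and fades at most at a prescribed polynomial rate, as do sums of a bounded number of sinusoids of arbitrary amplitudes. We prove that the smallest event rate certified by a sound timed safety automaton is at most $(\kappa(\Omega+L)/\pi+o(1))\log(1/h)$ as $h\to0$. Here $\kappa$ is an explicit function of the relative threshold and $L$ is a Lipschitz constant of the loop. For every stable loop that is controllable from a purely band-limited perturbation, the optimal coefficient is asymptotically $\kappa$ times the Nyquist rate $\Omega/\pi$, when first the threshold or the heartbeat period tends to zero and then the permitted polynomial degree grows. We also give a dimension-free bound valid for every $h$, and a two-clock automaton with $O(\log(1/h))$ locations.
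\end{abstract}

\section{Introduction}
In a networked control system, several tasks share a channel and the nodes often run on batteries. Event-triggered control (ETC) \cite{Tab} saves both resources by transmitting only when a triggering mechanism (TM) asks for it. A network designer can use the saving only if it is guaranteed in advance. The usual guarantee, the minimum inter-event time, reserves as much capacity as fast periodic sampling. For this reason, \cite{KM} modelled the traffic of linear ETC loops by timed safety automata (TSAs) whose locations are cones in the state space. Kolarijani, Mazo and Keviczky \cite{KMK} extended the construction to perturbed loops with the $\mathcal{L}_2$-based TM of \cite{WL}.

The model of \cite{KMK} assumes that the perturbation is bounded by a multiple of the last sampled state. Exogenous signals, such as a vibration or a periodic load, need not obey such a bound. The assumption cannot simply be dropped, because arbitrarily small perturbations destroy the minimum inter-event time of relative TMs \cite{BH}. The standard remedy is a dwell time or a checking period $h$ \cite{DBH,HDT}, which by itself guarantees only the rate $1/h$. Fu and Mazo \cite{FM} construct traffic models for non-vanishing perturbations of known amplitude, but assign the lower bound $h$ to every region that touches the origin. Finer results on long-run traffic \cite{GM1,GM2,PSH} concern unperturbed loops, and \cite{DLM} gives probabilistic bounds under stochastic noise. To our knowledge, the worst-case traffic of a relative TM under band-limited perturbations of unknown amplitude has not been determined.

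In this study, we show that this traffic is governed by the Nyquist rate of the perturbation. Let $R_h$ be the smallest event rate that a sound TSA can certify for perturbations of bandwidth $\Omega$ that fade no faster than a polynomial of degree $D$. Our main result is the law
\begin{equation}\label{law}
R_h\approx\left(\frac1{\log(1+\sigma)}+\frac1{\log\frac1{1-\sigma}}\right)\frac{\Omega}{\pi}\,\log\frac1h ,
\end{equation}
where $\sigma$ is the smallest relative threshold over the directions in which the perturbation acts. The amplitude, the state dimension and the closed-loop poles do not appear. For every loop, the right-hand side with $\Omega+L$ in place of $\Omega$ is an asymptotic upper bound as $h\to0$, where $L$ is a Lipschitz constant (Theorem~\ref{th1}). For every stable loop that is controllable from the perturbation, \eqref{law} holds with any prescribed relative accuracy once $D$ is large, the threshold or the heartbeat period is small, and $h$ is small (Theorem~\ref{th2}). Theorem~\ref{th3} supplements these limits with a bound for fixed $h$.

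The proofs show that a passage of the state through the origin, of multiplicity $m$, costs a number of events proportional to $m\log(1/h)$. The state is neither smooth nor band-limited, so its passages cannot be counted directly. We compare them with the zeros of the perturbation by adapting the generalized Rolle theorem of Khovanskii and Yakovenko \cite{KY}. The latter zeros are counted by the classical Jensen argument \cite{Lev}. For the lower bound, we construct an exactly periodic run through the origin, although the TM depends discontinuously on the perturbation.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm on $\R^n$ or $\C^n$, $\|\cdot\|$ for the induced norm, and $|J|$ for the length of an interval. Logarithms are natural and $\log_+=\max\{\log,0\}$. The number of zeros of $f$ in $J$, with multiplicity, is $Z(f,J)$. The letter $C$ denotes constants that may change from line to line, and $\mathbf a$ is a standard Gaussian vector in $\R^n$. We use the following known results.

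\begin{lemma}[{\cite[\S3.9]{Tit}}]\label{tit}
Let $f$ be entire, $H>1$, and $|f(z)|<e^{H}|f(z_0)|$ for $|z-z_0|\le r$. Let $p$ be the monic polynomial whose zeros are those of $f$ in $|z-z_0|\le r/2$. Then $\deg p\le CH$, and $|f'/f-p'/p|\le CH/r$ for $|z-z_0|\le r/4$, with $C$ absolute.
\end{lemma}

\begin{lemma}[\cite{MF}; {\cite[\S7.2]{BE}}]\label{mf}
For a nonzero polynomial $p$ and $\lambda>0$, the set $\{t\in\R:|p'(t)/p(t)|\ge\lambda\}$ has measure at most $C\deg p/\lambda$, with $C$ absolute.
\end{lemma}

\begin{lemma}[\cite{EK}]\label{ek}
If $u$ is a $C^1$ curve on the unit sphere, then $\mathbf a^Tu$ has on average $\frac1\pi\int_J|\dot u|$ zeros in $J$.
\end{lemma}

We also use Jensen's formula in averaged form. If $f:\C\to\C^n$ is entire and real on $\R$, $x\in\R$ and $f(x)\ne0$, then
\begin{equation}\label{jensen}
\Ex\sum_{z:\,\mathbf a^Tf(z)=0}\log_+\frac{Y}{|z-x|}\le1+\frac1{2\pi}\int_0^{2\pi}\log\frac{|f(x+Ye^{i\theta})|}{|f(x)|}\,d\theta .
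\end{equation}
Indeed, $\Ex\log|\mathbf a^Tv|\le\log|v|$ for complex $v$, and $\Ex\log|\mathbf a^Tv|\ge\log|v|-1$ for real $v$.

\subsection{$\mathcal{L}_2$-Based ETC System}
Let $t_0=0$ and $x_k=\xi(t_k)$. Consider
\begin{equation}\label{sys}
\dot\xi(t)=A\xi(t)-BKx_k+E\omega(t),\qquad t\in[t_k,t_{k+1}),
\end{equation}
with $\xi(t)\in\R^n$ and $E\neq0$, and put $F=A-BK$. The TM of \cite{KMK,WL} fires when $(\xi-x_k)^TM(\xi-x_k)\ge x_k^TNx_k$, where
\[
M=(1-\beta^2)I+K^TK,\qquad N=\tfrac12(1-\beta^2)I+K^TK,\qquad 0<\beta<1 .
\]
We allow any $0\prec N\prec M$ and choose coordinates in which $M=I$. For a scale $\varepsilon\in(0,1]$, the threshold $\rho(x)=\varepsilon(x^TNx)^{1/2}$ satisfies
\[
\sigma_0|x|\le\rho(x)\le\sigma_1|x|,\qquad 0<\sigma_0\le\sigma_1<1,
\]
where $\sigma_0,\sigma_1$ are the best constants. With a dwell time $h>0$ and a heartbeat period $\bar\tau\in(h,\infty]$, the TM is
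\begin{equation}\label{tm}
t_{k+1}=\min\Big\{t_k+\bar\tau,\ \inf\{t\ge t_k+h:\ |\xi(t)-x_k|\ge\rho(x_k)\}\Big\}.
\end{equation}
The heartbeat is the one suggested in \cite{KMK}, and $\bar\tau=\infty$ removes it. A solution of \eqref{sys}--\eqref{tm} is a \emph{run}. The sample $t_{k+1}$ is an \emph{event} if $|x_{k+1}-x_k|\ge\rho(x_k)$, and is \emph{forced} otherwise. Forced samples have rate at most $1/\bar\tau$. Every run has the following property:
\begin{equation}\label{adm}
\text{for each }t\in[t_k,t_{k+1}]\text{ there is }s\in[\max\{t_k,t-h\},t]\text{ with }|\xi(s)-x_k|\le\rho(x_k).
\end{equation}

We write $E\omega=E\omega_0+w$. The measurable signal $\omega_0$ is vanishing as in \cite{KMK}, that is, $|\omega_0(t)|^2\le W|x_k|^2$ on $[t_k,t_{k+1})$ for a given $W\ge0$. The exogenous part $w\not\equiv0$ is an entire function with $w(\R)\subset\range E$.

\begin{definition}[Band-Limited Class]
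Let $\Omega>0$ and $D\ge0$. We write $w\in\Wc$ if
\begin{equation}\label{class}
|w(t+z)|\le(2+\Omega|z|)^D\,e^{\Omega|\im z|}\max_{|s-t|\le1/\Omega}|w(s)|\qquad\text{for all }t\in\R,\ z\in\C .
\end{equation}
\end{definition}

The exponential factor says that the spectrum lies in $[-\Omega,\Omega]$. The polynomial factor limits how fast the local amplitude can grow or fade. The class is invariant under time shifts and under multiplication by nonzero constants. For a suitable absolute $D$, it contains the $\mathcal{L}_2$ pulses $v\sin(\Omega t)/t$ with $0\ne v\in\range E$.

\begin{remark}\label{tones}
Sums of $m$ sinusoids with frequencies in $[0,\Omega]$ and arbitrary vector amplitudes and phases satisfy \eqref{class}, with $D$ depending only on $m$. To see this, take $\Omega=1$. Then $w$ is annihilated by $\prod_{l\le2m}(\partial_t-\lambda_l)$ with $\lambda_l\in i[-1,1]$. By Newton's formula, $w(t+z)$ is the sum over $j<2m$ of $\prod_{l\le j}(\partial_t-\lambda_l)w(t)$ times a divided difference of $\lambda\mapsto e^{\lambda z}$, of modulus at most $|z|^je^{|\im z|}/j!$. By compactness of the set of roots, these derivatives of $w$ are bounded by $C_m\max_{|s-t|\le1}|w(s)|$.
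\end{remark}

The constants in our results are
\[
L=\|A\|+\frac{\|BK\|+\|E\|\sqrt W}{1-\sigma_1},\qquad
\kappa=\max_{0\ne v\in\range E}\kappa(v),
\]
where
\[
\kappa(v)=\kappa_+(v)+\kappa_-(v),\qquad \kappa_\pm(v)=\big|\log\big(1\pm\rho(v)/|v|\big)\big|^{-1}.
\]
Thus $\kappa$ is the bracket in \eqref{law}, with $\sigma$ the minimum of $\rho(v)/|v|$ on $\range E$.

\begin{lemma}\label{driftlem}
If $hL<1$, every run satisfies, almost everywhere,
\begin{equation}\label{drift}
|\dot\xi(t)-w(t)|\le\frac{L}{1-hL}\Big(|\xi(t)|+h\max_{[t-h,t]}|w|\Big).
\end{equation}
\end{lemma}
\begin{proof}
Take $s$ from \eqref{adm} and let $X=\max_{[s,t]}|\xi|$. Then $|x_k|\le X/(1-\sigma_1)$, so $|\dot\xi-w|\le LX$ on $[s,t]$. Hence $X\le|\xi(t)|+h\max_{[t-h,t]}|w|+hLX$.
\end{proof}

We extend each run to negative times by $\dot\xi=w$, without samples, so that \eqref{drift} holds on $\R$.

\subsection{Timed Safety Automaton}
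A TSA \cite{HNSY} is a finite graph with finitely many clocks. Its edges carry guards, actions and clock resets, and its locations carry upper bounds on the clocks. As in \cite{KMK}, clock constraints may have real constants. Our actions are \emph{event}, \emph{forced} and \emph{silent}.

\begin{definition}[Soundness and Rate]
A TSA is \emph{sound} if the labelled sampling sequence of every run with $w\in\Wc$ is produced by one of its executions. Its \emph{rate} is the upper limit, as $T\to\infty$, of $T^{-1}$ times the largest number of event edges that an execution takes in $[0,T]$.
\end{definition}

\subsection{Problem Statement}
\begin{problem}
Find the infimum of the rates of all sound TSAs, and construct TSAs that approach it.
\end{problem}

The conic construction does not solve this problem. For small $h$, a large constant perturbation produces an event after time $h$ from any state. Every regional lower bound is therefore $h$, and the conic TSA has rate $1/h$.

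Let $\alpha_h(T)$ be the largest number of events in a closed window of length $T$, over all initial states, all admissible $\omega_0$ and all $w\in\Wc$. It is subadditive, so
\[
R_h:=\lim_{T\to\infty}\alpha_h(T)/T=\inf_{T>0}\alpha_h(T)/T .
\]
Proposition~\ref{tsa} shows that $R_h$ is the required infimum.

\section{Abstractions under Band-Limited Perturbations}
We first relate events to zeros of the state. We then determine the optimal rate, bound the traffic at a fixed dwell time, and construct the automaton.

\subsection{Passages Through the Origin}
The first lemma gives the cost of one passage. The signs $+$ and $-$ refer to the times after and before it.

\begin{lemma}\label{neck}
Consider a run, an instant $t_*$, an integer $m\ge1$ and a vector $v\ne0$.
\begin{enumerate}
\item[(i)] Let $\eta>0$ be small and $h/\eta\le a<b$. Suppose that $|\xi(t_*+s)-vs^m|\le\eta|v||s|^m$ for $a\le\pm s\le b$. Then this time interval contains at most $(m\kappa_\pm(v)+C\eta)\log(b/a)+C$ events. If it lies in $[0,\infty)$, it contains at least $(m\kappa_\pm(v)-C\eta)\log(b/a)-C$ samples. The constants depend only on $m,\sigma_0,\sigma_1$.
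\item[(ii)] Suppose that $\xi(t_*)=0$ and $w(t_*+s)=mvs^{m-1}+O(|s|^m)$ for $|s|\le1$. For small fixed $\delta>0$, the interval between $t_*$ and $t_*\pm\delta$, if it lies in $[0,\infty)$, contains $(m\kappa_\pm(v)+o(1))\log(1/h)$ events as $h\to0$. This is uniform over runs for which $|v|$, $1/|v|$ and the $O$-constant are bounded, and $\delta$ depends only on these bounds, on $m$ and on a bound for $L$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

A \emph{limit pair} is a pair $(\xi,w)\ne(0,0)$ in which $w$ is entire, $w(\R)\subset\range E$, $\xi$ is locally Lipschitz on $\R$, and
\begin{equation}\label{limit}
|\dot\xi-w|\le L|\xi|\quad\text{almost everywhere}.
\end{equation}
Convergence of pairs means locally uniform convergence, of $\xi$ on $\R$ and of $w$ on $\C$. By \eqref{drift}, a nonzero limit of time-shifted runs with $h\to0$ is a limit pair.

If $w\equiv0$, then $\xi$ has no zeros, by Gronwall's inequality. Otherwise, let $\xi(t_*)=0$ and let $w$ vanish to order $m-1\ge0$ at $t_*$. Gronwall's inequality gives
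\begin{equation}\label{mult}
\xi(t_*+s)=vs^m+O(|s|^{m+1}),\qquad v=w^{(m-1)}(t_*)/m!\in\range E .
\end{equation}
So the zeros of $\xi$ are isolated and have well-defined multiplicities $m$.

A run close to a limit pair need not resemble \eqref{mult} at small scales. A multiple zero can split into several passages and near misses, on many different scales. The next lemma shows that this splitting does not raise the cost.

\begin{lemma}\label{local}
Let time-shifted runs $(\xi_j,w_j)$ with dwell times $h_j\to0$ converge to a limit pair $(\xi,w)$. Let $\mathsf n_j$ be their numbers of events in a compact interval $J$. Then
\[
\limsup_{j\to\infty}\frac{\mathsf n_j}{\log(1/h_j)}\le\kappa\,Z(\xi,J).
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{lemma}\label{zeros}
Let $(\xi,w)$ be a limit pair with $w\in\Wc$, and let $J$ be a compact interval. Then
\begin{equation}\label{rolle}
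Z(\xi,J)\le1+\frac{L|J|}{\pi}+\Ex\,Z(\mathbf a^Tw,J).
\end{equation}
Uniformly over such pairs and over $|J|\le T$, as $T\to\infty$,
\begin{equation}\label{dens}
Z(\xi,J)\le\frac{\Omega+L}{\pi}|J|+O(\sqrt T\log T).
\end{equation}
If moreover $F$ is Hurwitz and $\dot\xi=F\xi+w$ on $J$, then $Z(\xi,J)\le\Omega T/\pi+O(\sqrt T\log T)$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Optimal Rate}
\begin{theorem}[Upper Bound for Every Loop]\label{th1}
For every system \eqref{sys}--\eqref{tm} and all $W$, $\varepsilon$, $\bar\tau$, $\Omega$ and $D$,
\[
\limsup_{h\to0}\frac{R_h}{\log(1/h)}\le\kappa\,\frac{\Omega+L}{\pi}.
\]
\end{theorem}
\begin{proof}
Fix $T\ge2/\Omega$. Take $h_j\to0$ and runs attaining $\alpha_{h_j}(T)$, and shift their windows to $[0,T]$. Multiplying a run by a nonzero constant does not change its samples, so we may assume
\begin{equation}\label{norm}
\max_{[0,T]}\,(|\xi_j|+|w_j|)=1 .
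\end{equation}
By \eqref{class}, the $w_j$ are locally bounded on $\C$. By \eqref{drift}, the $\xi_j$ are locally bounded and equi-Lipschitz. A subsequence therefore converges to a limit pair, in which $w\in\Wc$ or $w\equiv0$.

Let $\mathcal Z(T)$ be the largest value of $Z(\xi,[0,T])$ over all limit pairs obtained in this way. Lemma~\ref{local} gives
\begin{equation}\label{red}
\limsup_{h\to0}\frac{R_h}{\log(1/h)}\le\limsup_{h\to0}\frac{\alpha_h(T)}{T\log(1/h)}\le\kappa\,\frac{\mathcal Z(T)}{T}.
\end{equation}
Apply \eqref{dens} and let $T\to\infty$.
\end{proof}

Our main theorem removes $L$ and gives the matching lower bound.

\begin{theorem}[Nyquist Law]\label{th2}
Let $W=0$, let $F=A-BK$ be Hurwitz, and let $(F,E)$ be controllable. Fix $\Omega>0$ and $\eta>0$. There is $D_0$ such that, for every $D\ge D_0$, there is $\vartheta_0>0$ with the following property. If $\min\{\varepsilon,\bar\tau\}\le\vartheta_0$, then for all sufficiently small $h$,
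\[
(1-\eta)\,\kappa\,\frac\Omega\pi\log\frac1h\ \le\ R_h\ \le\ (1+\eta)\,\kappa\,\frac\Omega\pi\log\frac1h .
\]
The lower bound is realized by a periodic perturbation. The upper bound holds for every $D\ge0$ and does not need controllability.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Theorem~\ref{th2} covers small thresholds without a heartbeat. It also covers the unscaled threshold of \cite{KMK} with a short heartbeat.

\subsection{Bound for a Fixed Dwell Time}
The preceding results are asymptotic. The next one holds for every $h$, at the price of an unspecified absolute constant. For a compact interval $J$ of length $T>0$, define the Bernstein index (cf.\ \cite{RY})
\[
\mathcal B(J)=\log\frac{\max\{|w(z)|:\operatorname{dist}(z,J)\le8T\}}{\max_J|w|}.
\]

\begin{theorem}[Dimension-Free Bound]\label{th3}
Let $H=1+\mathcal B(J)+LT$. Every run has at most
\[
\frac{C}{\sigma_0}\,H\Big(1+\log_+\frac{T}{hH}\Big)
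\]
events in $J$, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The bound is increasing in $H$. Any nonzero bounded $w$ with spectrum in $[-\Omega,\Omega]$ has $\mathcal B([0,T])\le8\Omega T+O(1)$ as $T\to\infty$. Hence, even without \eqref{class}, its long-run event rate is at most
\[
\frac C{\sigma_0}(\Omega+L)\Big(1+\log_+\frac1{h(\Omega+L)}\Big).
\]

\begin{remark}
The proofs of Theorems~\ref{th1} and~\ref{th3} use the TM only through \eqref{adm} and $t_{k+1}-t_k\ge h$. They therefore also apply when the TM is checked periodically with period $h$, and when a scheduler forces early samples that respect the dwell time.
\end{remark}

\subsection{Timed Safety Automata Representation}
For $T>0$ and an integer $b\ge\alpha_h(T)$, define $\mathsf{TSA}(T,b)$ as follows:
\begin{itemize}
\item the locations are $0,\dots,b$, and $0$ is initial;
\item the clocks are $c_1$ and $c_2$, and every location has the invariant $c_1\le\bar\tau$, $c_2\le T$;
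\item event edges $i\to i+1$ and forced edges $i\to i$ have the guard $c_1\ge h$ and reset $c_1$;
\item silent edges $i\to0$ have the guard $c_2=T$ and reset $c_2$.
\end{itemize}

\begin{proposition}\label{tsa}
$\mathsf{TSA}(T,b)$ is sound and has rate at most $b/T$. The infimum of the rates of all sound TSAs is $R_h$.
\end{proposition}
\begin{proof}
The location counts the events in the current frame of length $T$, which proves the first claim. Taking $b=\alpha_h(T)$ shows that the infimum is at most $R_h$. Conversely, a run restarted at one of its samples is again a run, since $\Wc$ is shift-invariant. So some run has at least $\alpha_h(T)-1$ events in $[0,T]$, and every sound TSA has rate at least $R_h$.
\end{proof}

For $T=2/\Omega$, \eqref{class} gives $\mathcal B(J)\le16+D\log19$. By Theorem~\ref{th3}, a sound automaton needs no more than
\[
\frac{C}{\sigma_0}\Big(1+D+\frac L\Omega\Big)\Big(1+\log_+\frac1{h\Omega}\Big)
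\]
locations, in every dimension.

\section{Examples}
Consider first the loop of \cite{KMK}, in its original coordinates:
\[
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=E=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=[\,0.2361\quad6.2367\,],\qquad\beta=0.25 .
\]
Here $F$ is Hurwitz and $(F,E)$ is controllable. For $\varepsilon=1$ we find $\sigma=(E^TNE/E^TME)^{1/2}\approx0.9941$ and $\kappa\approx1.644$. In the regime of Theorem~\ref{th2}, perturbations of bandwidth $f$ hertz thus require about $3.29f\log(1/h)$ events per second. The conic automaton reserves $1/h$.

The second example shows that Theorem~\ref{th1} is sharp for large $\Omega$ at every threshold, with no heartbeat. Let $\dot\xi=-x_k+\sin\Omega t$, $\xi(0)=0$ and $\rho(x)=\sigma|x|$, so that $L=1/(1-\sigma)$. Take $D$ large enough for a single sinusoid.

By \eqref{adm}, $x_k=p(t)\xi(t)+O(h)(1+|\xi(t)|)$ with $\frac12\le p\le L$. For small $h$, the run is therefore bounded and stays within $O(h)$ of
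\[
\int_0^t\exp\Big(-\int_s^tp\Big)\sin\Omega s\,ds .
\]
At $t=j\pi/\Omega$, the contributions of successive half-periods alternate in sign, and each is at most $e^{-\pi/(2\Omega)}$ times the next in modulus. So $\xi(j\pi/\Omega)$, $j\ge1$, alternates in sign and is bounded away from zero. Every half-period after the first thus contains a zero of $\xi$ at which $|\sin\Omega t|$ is bounded below. Lemma~\ref{neck}(ii) and Theorem~\ref{th1} give
\[
\kappa\frac\Omega\pi\le\liminf_{h\to0}\frac{R_h}{\log(1/h)}\le\limsup_{h\to0}\frac{R_h}{\log(1/h)}\le\kappa\frac{\Omega+L}\pi .
\]

\section{Conclusions and Future Work}
A nontrivial timing abstraction does not require a vanishing perturbation. For the band-limited classes considered here, a counting automaton certifies a rate logarithmic in $1/h$ at all amplitudes. In the regime of Theorem~\ref{th2}, the optimal coefficient is $\kappa$ times the Nyquist rate.

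Three questions remain open. For a fixed threshold without a short heartbeat, we do not know whether the term $L$ in Theorem~\ref{th1} is needed. The proofs of Theorems~\ref{th1} and~\ref{th2} use compactness and give no rate of convergence. Finally, the lower bound of Theorem~\ref{th2} is proved for the dwell-time mechanism \eqref{tm}, and not for periodic checking.

\appendix
\section*{Appendix}

\noindent\textbf{Lemma~\ref{neck}:}
Put $t_*=0$.

(i) For instants $s<t$ in the interval,
\[
\frac{|\xi(t)-\xi(s)|}{|v||s|^m}=\big|(t/s)^m-1\big|+O\big(\eta(1+(t/s)^m)\big),\qquad
\frac{\rho(\xi(s))}{|v||s|^m}=\frac{\rho(v)}{|v|}+O(\eta).
\]
Call $|\log(t/s)|$ the logarithmic length of $[s,t]$. A sampling interval that lies inside and ends in an event has logarithmic length at least $1/(m\kappa_\pm(v))-C\eta$. This proves the upper bound.

By \eqref{adm} and $h\le\eta a$, a sampling interval that starts inside covers logarithmic length at most $1/(m\kappa_\pm(v))+C\eta$. One that starts earlier covers a bounded logarithmic length, because $|\xi|$ lies between $(1-\sigma_1)|x_k|$ and $(1+\sigma_1)|x_k|$ at the instants supplied by \eqref{adm}. This proves the lower bound.

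(ii) By \eqref{drift} and Gronwall's inequality, $|\xi(s)-vs^m|\le C(|s|+h)^{m+1}$ near $0$. Given $\eta$, part (i) applies on $h/\eta\le|s|\le\delta_\eta$ for some $\delta_\eta>0$. There are $O(1/\eta)$ samples with $|s|\le h/\eta$. On $\delta_\eta\le|s|\le\delta$, the state is bounded away from zero and has bounded velocity. An event needs a displacement of at least $\sigma_0|x_k|$, so this range contains $O(1)$ events. There are also only $O(1)$ forced samples. Let $h\to0$ and then $\eta\to0$.\qed

\medskip
\noindent\textbf{Lemma~\ref{local}:}
We use only \eqref{drift}, the spacing of the samples, the definition of an event, and $w_j(\R)\subset\range E$. These properties also suffice for the upper bound in Lemma~\ref{neck}(i), and they survive the rescaling below. We prove the claim for all sequences with these properties, by induction on the largest multiplicity of a zero of $\xi$ in $J$. We pass to subsequences along which the upper limit is attained.

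Outside fixed neighbourhoods of the zeros of $\xi$, the $|\xi_j|$ are bounded below and the $|\dot\xi_j|$ are bounded above. So there are $O(1)$ events there. This settles the case without zeros. It remains to show that a zero of multiplicity $m$, placed at $0$, accounts for at most $(m\kappa+o(1))\log(1/h_j)$ events. Let $v$ be as in \eqref{mult}.

\emph{Centring.} If $m=1$, then $v^T\xi$ changes sign at $0$. If $m\ge2$, then $v^Tw^{(m-2)}$ does. The corresponding function for the $j$-th run has a real zero $s_j\to0$. Shift time so that $s_j=0$, and write
\[
p_j(z)=\xi_j(0)+\int_0^zw_j=\sum_{i\ge0}a_{j,i}z^i .
\]
Then $a_{j,m}\to v$, $a_{j,i}\to0$ for $i<m$, and $v^Ta_{j,m-1}=0$. Define the scale
\[
y_j=\max\Big\{h_j,\ \max_{i<m}|a_{j,i}|^{1/(m-i)}\Big\}\to0 .
\]
For $|t|\le1$, both $|p_j(t)|$ and $h_j\max_{[t-h_j,t]}|w_j|$ are at most $C(|t|+y_j)^m$. By \eqref{drift} and Gronwall's inequality,
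\begin{equation}\label{gron}
|\xi_j(t)-p_j(t)|\le C(|t|+y_j)^{m+1},\qquad|t|\le1 .
\end{equation}

\emph{Outer range.} Given $\eta$, choose $S\ge1/\eta$ large and $\delta$ small. By \eqref{gron}, for large $j$ we have $|\xi_j(t)-vt^m|\le\eta|v||t|^m$ on $Sy_j\le|t|\le\delta$. By Lemma~\ref{neck}(i), this range contains at most $(m\kappa+C\eta)\log(1/y_j)+O(1)$ events.

\emph{Inner range.} If $y_j/h_j$ is bounded, then $|t|\le Sy_j$ contains $O(1)$ samples. Otherwise we may assume $h_j/y_j\to0$. The pairs
\[
\big(y_j^{-m}\xi_j(y_jt),\ y_j^{1-m}w_j(y_jt)\big)
\]
satisfy \eqref{drift} with dwell time $h_j/y_j$ and constant $y_jL\le L$. By \eqref{gron}, a subsequence converges to $(p,p')$, where $p$ is a vector polynomial of degree $m$ with leading coefficient $v$.

One lower coefficient of $p$ has norm one, and the coefficient of $t^{m-1}$ is orthogonal to $v$. If $p=v(t-t')^m$ with $t'$ real, the second fact forces $t'=0$, which contradicts the first. Hence the real zeros of $p$ have multiplicities less than $m$, and their sum is at most $m$. By induction, the inner range contains at most $(m\kappa+o(1))\log(y_j/h_j)$ events.

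Add the two ranges and let $\eta\to0$.\qed

\medskip
\noindent\textbf{Lemma~\ref{zeros}:}
\emph{Proof of \eqref{rolle}.} Let $s<t$ be consecutive zeros of $\xi$. We claim that
\begin{equation}\label{gap}
\Ex\,Z(\mathbf a^Tw,(s,t))\ge1-L(t-s)/\pi .
\end{equation}
This is clear if $w$ vanishes somewhere in $(s,t)$. Otherwise put $u=w/|w|$ and $e=\xi/|\xi|$, and let $\phi\in[0,\pi]$ be the angle between them. By \eqref{limit},
\[
\frac{d}{dt}\cos\phi=\frac{|w|}{|\xi|}\sin^2\phi+\frac{u^T(I-ee^T)(\dot\xi-w)}{|\xi|}+e^T\dot u\ \ge\ -(L+|\dot u|)\sin\phi .
\]
The function $\phi$ is locally Lipschitz, so $\dot\phi\le L+|\dot u|$ almost everywhere. By \eqref{mult}, $\phi(s^+)=0$ and $\phi(t^-)=\pi$. Thus $\int_s^t|\dot u|\ge\pi-L(t-s)$, and Lemma~\ref{ek} gives \eqref{gap}.

At a zero of $\xi$ of multiplicity $m$, the function $\mathbf a^Tw$ vanishes to order at least $m-1$. Summing over the zeros and the gaps between them proves \eqref{rolle}.

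\emph{A counting estimate.} Put $Y=\sqrt T$ and fix $\ell>0$. Let $f$ be entire and real on $\R$. Suppose that every real $x$ within distance $Y$ of $J$ has a real $x'$ with $|x-x'|\le\ell$, $f(x')\neq0$ and
\begin{equation}\label{growth}
|f(z)|\le T^Ce^{\Omega|\im z|}|f(x')|\quad\text{for }|z-x'|=Y .
\end{equation}
Apply \eqref{jensen} at $x'$ and keep only the zeros in $J$. This gives
\[
\Ex\sum_{z\in J:\ \mathbf a^Tf(z)=0}\log_+\frac{Y}{|z-x|+\ell}\le\frac{2\Omega Y}{\pi}+O(\log T).
\]
Integrate over $x$, which ranges over an interval of length $|J|+2Y$. Each zero contributes $2Y-O(\log T)$. Therefore
\begin{equation}\label{count}
\Ex\,Z(\mathbf a^Tf,J)\le\Omega|J|/\pi+O(\sqrt T\log T).
\end{equation}
For $f=w$, condition \eqref{growth} follows from \eqref{class}, with $x'$ a maximum point of $|w|$ on $[x-1/\Omega,x+1/\Omega]$. Together with \eqref{rolle}, this proves \eqref{dens}.

\emph{The linear case.} Discard the part of $J$ before the first zero of $\xi$, and place that zero at $0$. Normalize $\max_{|s|\le1/\Omega}|w(s)|=1$. On $J$, the state coincides with the entire function
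\[
f(z)=f_0(z)-e^{Fz}f_0(0),\qquad f_0(z)=\int_0^\infty e^{Fs}w(z-s)\,ds .
\]
By \eqref{class}, $|f_0(z)|\le C(2+\Omega|z|)^De^{\Omega|\im z|}$. For some $a>0$ and all $\re z\ge0$, we also have $\|e^{Fz}\|\le Ce^{-a\re z+\|F\||\im z|}$. Hence there is $C_1$ such that
\[
|f(z)|\le T^Ce^{\Omega|\im z|}\qquad\text{for }C_1Y\le\re z\le3T,\quad|\im z|\le Y .
\]

Let $(C_1+2)Y\le x\le2T$, with $T$ large. By \eqref{class}, there is $x_1$ within $1/\Omega$ of $x$ with $|w(x_1)|\ge T^{-C}$. Since $w=f'-Ff$, we get $|f(x_1)|+|f'(x_1)|\ge T^{-C}$. Cauchy's estimate gives $|f''|\le T^C$ near $x_1$. By Taylor's formula, with a step equal to a suitable negative power of $T$, some $x'\in[x_1,x_1+1]$ has $|f(x')|\ge T^{-C}$.

Thus \eqref{growth} and \eqref{count} hold for the interval $J\cap[(C_1+3)Y,\infty)$. Every zero of $f$ is a zero of $\mathbf a^Tf$ of at least the same multiplicity. The remaining part of $J$ has length $O(Y)$ and is covered by \eqref{dens}.\qed

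\medskip
\noindent\textbf{Theorem~\ref{th2}, upper bound:}
Put $\vartheta=\min\{\varepsilon,\bar\tau\}$. The constants $L$ and $1/(1-\sigma_1)$ are largest at $\varepsilon=1$, and we use those values. For $W=0$ and $h\le1$, property \eqref{adm} and $t_{k+1}-t_k\le\bar\tau$ give
\begin{equation}\label{err}
\dot\xi=F\xi+w+BK(\xi-x_k),\qquad
|\xi(t)-x_k|\le C(\vartheta+h)\max_{[\max\{0,t-1\},\,t]}(|\xi|+|w|),
\end{equation}
with $C$ independent of $\varepsilon$, $\bar\tau$ and $h$. By \eqref{red}, it suffices to prove
\begin{equation}\label{usc}
\limsup_{\vartheta\to0}\mathcal Z(T)\le\Omega T/\pi+O(\sqrt T\log T).
\end{equation}

Take $\vartheta_j\to0$ and limit pairs $(\xi_j,w_j)$ that attain $\mathcal Z(T)$, normalized as in \eqref{norm}. A subsequence converges to a limit pair $(\xi,w)$. By \eqref{err}, $\dot\xi=F\xi+w$ on $[0,T]$. The zeros of the $\xi_j$ in $[0,T]$ accumulate only at zeros of $\xi$, so we may assume $w\not\equiv0$.

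Let $t_*$ be a zero of $\xi$ of multiplicity $m$, and let $J_\delta=[t_*-\delta,t_*+\delta]$. Apply \eqref{jensen} to $w_j$ with $x=t_*+\delta$ and $Y=1$. Since $w$ vanishes to order $m-1$ at $t_*$,
\[
\limsup_j\Ex\,Z(\mathbf a^Tw_j,J_\delta)\le\frac{(m-1)\log(1/\delta)+O(1)}{\log(1/(2\delta))}.
\]
By \eqref{rolle}, $Z(\xi_j,J_\delta)<m+1$ for small $\delta$ and large $j$. This count is an integer, so $Z(\xi_j,[0,T])\le Z(\xi,[0,T])$ for large $j$. The last assertion of Lemma~\ref{zeros} now proves \eqref{usc}.\qed

\medskip
\noindent\textbf{Theorem~\ref{th2}, lower bound:}
If $n=1$, take $w=\cos\Omega t$ and start on the sinusoidal steady state of $\dot\xi=F\xi+w$. By \eqref{err} and $F<0$, the run stays within $O(\vartheta+h)$ of that sinusoid when $\vartheta+h$ is small. So it has a zero near each zero of the sinusoid, and $|w|$ is bounded below there. Lemma~\ref{neck}(ii) gives the claim.

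Let $n\ge2$. We construct a periodic run with one passage of high multiplicity in each period.

\emph{Step 1: reference orbits.} Fix an integer $Q>n$, and put $\nu=\Omega/(Q+n+1)$ and $T_0=2\pi/\nu$. For $\lambda\in[0,1]$, let
\[
y_\lambda(t)=(1-\cos\nu t)^Q(1-\cos\nu t+\lambda).
\]
On $(0,T_0)$ we have $y_\lambda>0$ and $(\dot y_\lambda,\ddot y_\lambda)\ne(0,0)$.

Suppose first that $F$ is not a multiple of $I$. By controllability, $\range E$ is not contained in an eigenspace of $F$. Vectors that are not eigenvectors are therefore dense in $\range E$. Choose such a $v\neq0$, and let $\mu$ be the monic polynomial of least degree with $\mu(F)v=0$. Its degree $r$ satisfies $2\le r\le n$. The vector polynomial $b(z)=\mu(z)(zI-F)^{-1}v$ has degree $r-1$, leading coefficient $v$, and linearly independent coefficients. Put
\[
\xi_\lambda=b(\partial_t)y_\lambda,\qquad w_\lambda=\dot\xi_\lambda-F\xi_\lambda=\big(\mu(\partial_t)y_\lambda\big)v .
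\]
If $F$ is a multiple of $I$, then $\range E=\R^n$. In that case take any $v\ne0$ and a nonzero $v'\perp v$. Put $r=1$, $\xi_\lambda=y_\lambda(v+v'\sin\nu t)$ and $w_\lambda=\dot\xi_\lambda-F\xi_\lambda$.

In both cases, $\xi_\lambda$ vanishes at $0$ and $T_0$, while $\xi_\lambda$ and $\dot\xi_\lambda$ have no zero in $(0,T_0)$.

\emph{Step 2: corrections.} Let $\varphi$ range over real vector trigonometric polynomials of period $T_0$ and degree at most $n$. We claim that
\[
\varphi\mapsto\int_0^{T_0}e^{F(T_0-s)}y_0(s)E\varphi(s)\,ds
\]
is onto $\R^n$. For integers $k$,
\[
\int_0^{T_0}e^{F(T_0-s)}e^{ik\nu s}\,ds=(I-e^{FT_0})(ik\nu I-F)^{-1},
\]
and $I-e^{FT_0}$ is invertible. The Fourier coefficients of $y_0$ are proportional to $(-1)^j\binom{2Q+2}{Q+1+j}$. If the claim failed, there would thus be $d\ne0$ such that the central differences of order $2Q+2$ of
\[
G(k)=d^T(ik\nu I-F)^{-1}E
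\]
vanish for $|k|\le n$. Then $G$ agrees with a polynomial of degree at most $2Q+1$ at $2Q+2n+3$ integers. Clearing the denominator, which has degree $n$, shows that they agree identically. Since $G$ is strictly proper, $G\equiv0$. This contradicts controllability.

Choose a linear map $c\mapsto\varphi_c$ for which the integral equals $c$. For parameters $p=(c,\lambda)$ in $X=\{|c|\le c_0\}\times[0,1]$, with $c_0\le1$, consider the run with
\[
\xi(0)=0,\qquad w=w_\lambda+y_0E\varphi_c .
\]
By Remark~\ref{tones}, $w\in\Wc$ once $D$ exceeds a number depending only on $Q+n$. By \eqref{err}, on $[0,T_0]$,
\begin{equation}\label{close}
|\xi-\xi_\lambda|+|\dot\xi-\dot\xi_\lambda|=O(c_0+\vartheta+h),\qquad \xi(T_0)=c+O(\vartheta+h).
\end{equation}
Let $f_\lambda(s)$ be the $r$-th derivative of $(\nu^2s^2/2)^{Q+1}+\lambda(\nu^2s^2/2)^Q$. It is positive and increasing for $s>0$. Uniformly in $p$, as $s\to0^+$,
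\begin{equation}\label{prof}
w(s)=f_\lambda(s)\big(v+O(s)\big),\qquad w(T_0-s)=f_\lambda(s)\big((-1)^rv+O(s)\big).
\end{equation}
Below we take $\delta$, $c_0$, $\vartheta$ and $h$ small, in this order. Only the choice of $h$ depends on the particular values of $\varepsilon$ and $\bar\tau$.

\emph{Step 3: discontinuities keep the endpoint away from zero.} Let $\Phi_k(t)=|\xi(t)-x_k|^2-\rho(x_k)^2$, evaluated along the flow with $x_k$ held. Call $t_{k+1}$ \emph{regular} if $\Phi_k(t_{k+1})\ne0$ or $\dot\Phi_k(t_{k+1})>0$. By \eqref{tm}, $t_{k+1}$ is a lower semicontinuous function of $(t_k,x_k,p)$, and it is continuous where it is regular.

On $[0,2\delta]$, \eqref{prof} and Gronwall's inequality give $\max_{[0,t]}|\xi|\le Ctf_\lambda(t)$. Hence $\dot\xi(t)=f_\lambda(t)(v+O(\delta))$. Any two velocities in $(0,2\delta]$ have a positive inner product, so all samples there are regular.

On $[\delta,T_0-\delta]$, the velocity $\dot\xi_\lambda$ is uniformly continuous and bounded away from zero. By \eqref{close}, there is $\delta_1\in(0,\delta)$ such that velocities at instants at most $\delta_1$ apart have inner product bounded below by a positive constant. Since $|\xi-x_k|=O(\vartheta+h)$, no sampling interval contains a subinterval of $[\delta,T_0-\delta]$ of length $\delta_1$. So all samples in $[2\delta,T_0-\delta]$ are regular, and $[T_0-2\delta,T_0-\delta]$ contains a sample.

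Now suppose that $t=t_{k+1}\le T_0$ is the first irregular sample. Then $t_k\ge T_0-2\delta$ and $|\xi(t)-x_k|=\rho(x_k)$. We claim that
\begin{equation}\label{big}
|x_k|>\sqrt\delta\,f_\lambda(T_0-t).
\end{equation}
Otherwise, \eqref{prof} and the monotonicity of $f_\lambda$ give
\[
\xi(t)-x_k=\int_{t_k}^te^{A(t-s)}\big(Fx_k+w(s)\big)\,ds=\big((-1)^rv+O(\sqrt\delta)\big)\int_{t_k}^tf_\lambda(T_0-s)\,ds\ne0 .
\]
Then $x_k\ne0$, and hence $f_\lambda(T_0-t)>0$. Moreover, $\dot\xi(t^-)=f_\lambda(T_0-t)((-1)^rv+O(\sqrt\delta))$. So $\dot\Phi_k(t)>0$, a contradiction.

By \eqref{big}, $x_k\ne0$ and $\int_t^{T_0}|w|\le C\sqrt\delta|x_k|$. Let $\tilde\xi$ be the run for a parameter $p'\to p$. Its first $k$ samples converge to those of $\xi$, and its next sample is not earlier than $t-o(1)$. Thus $\tilde\xi(t)\to\xi(t)$, and the value held at time $t$ has norm at most $3|x_k|$. Whatever the later samples are, Gronwall's inequality gives $|\tilde\xi(T_0)-\xi(t)|\le C\sqrt\delta|x_k|+o(1)$. For small $\delta$ and all $p'$ near $p$, it follows that
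\begin{equation}\label{half}
x_k^T\tilde\xi(T_0)\ge\tfrac12(1-\sigma_1)|x_k|^2>0 .
\end{equation}

\emph{Step 4: closing the orbit.} Let $\mathcal N(p)$ be the number of samples in $(0,T_0]$. Put $m=2Q+2-r$, and let $k_*\in\mathbb Z+\frac12$ be nearest to $m\kappa(v)\log(1/h)$.

Suppose that $\xi(T_0)=0$ and $\lambda\in\{0,1\}$. Then Lemma~\ref{neck}(ii) applies after $0$ and before $T_0$, with multiplicity $m+1$ if $\lambda=0$ and $m-1$ if $\lambda=1$. By \eqref{close}, the state is bounded away from zero on $[\delta,T_0-\delta]$, so this interval contains $O(1)$ samples. For small $h$, uniformly in $c$,
\begin{equation}\label{ends}
\xi(T_0)=0\quad\Longrightarrow\quad \mathcal N>k_*\ \text{ if }\lambda=0,\qquad \mathcal N<k_*\ \text{ if }\lambda=1 .
\end{equation}

We convexify the two discontinuous functions of $p$, as in the Krasovskii regularization of differential equations. Let $\Gamma_1(p)$ and $\Gamma_2(p)$ be the convex hulls of the limit values of $\xi(T_0)$ and of $\mathcal N-k_*$ along sequences $p'\to p$ in $X$, including the constant sequence. Both functions are bounded, so these maps have closed graphs and nonempty compact convex values. Let $\Pi$ be the nearest-point projection onto $[0,1]$. By \eqref{close}, the map
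\[
(c,\lambda)\mapsto\big(c-\Gamma_1(p)\big)\times\Pi\big(\lambda+\Gamma_2(p)\big)
\]
sends $X$ into itself. By Kakutani's theorem \cite{Kak}, it has a fixed point $p$.

At this point $0\in\Gamma_1(p)$. By \eqref{half}, all samples in $(0,T_0]$ are regular. Therefore $\xi(T_0)$ is continuous at $p$, and $\xi(T_0)=0$. The only possible limit values of $\mathcal N$ at $p$ are $\mathcal N(p)$ and $\mathcal N(p)-1$, and the second can occur only if $T_0$ is a sample.

If $\lambda>0$, then $\Gamma_2(p)$ contains a nonnegative number, so $\mathcal N(p)>k_*$. If $\lambda=0$, the same inequality follows from \eqref{ends}. By \eqref{ends} again, $\lambda<1$. Hence $\Gamma_2(p)$ contains a nonpositive number. So $\mathcal N(p)-1$ is a limit value, and $T_0$ is a sample.

The run therefore restarts at $T_0$ from the sampled state $0$, and is $T_0$-periodic. It has at least $k_*-T_0/\bar\tau$ events per period. Consequently
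\[
\liminf_{h\to0}\frac{R_h}{\log(1/h)}\ge\frac{m\kappa(v)}{T_0}\ge\kappa(v)\,\frac\Omega\pi\cdot\frac{2Q+2-n}{2Q+2n+2}.
\]
The last fraction tends to one as $Q\to\infty$. The function $s\mapsto s/\log(1+s)-s/\log(1-s)$ extends to a continuous positive function on $[0,1)$. Hence $\kappa(v)/\kappa\to1$, uniformly in $\varepsilon$, as $v^TNv/|v|^2$ approaches its minimum on $\range E$. Choose $Q$ and $v$ accordingly.\qed

\medskip
\noindent\textbf{Theorem~\ref{th3}:}
All constants in this proof are absolute. There are at most $1+T/h$ samples in $J$, so we may assume that $hH/T$ is smaller than any chosen absolute constant. In particular, $hL\le1/10$ and $\Lambda:=\log(T/(hH))\ge1$.

\emph{The perturbation.} Where $w\ne0$, put $u=w/|w|$ and $g=\frac d{dt}\log|w|$. Apply Lemma~\ref{tit} to $w^Tw$, with radius $8T$, at a maximum point of $|w|$ on $J$. We obtain a real polynomial $p$ of degree at most $CH$ with $|g-p'/(2p)|\le CH/T$ within distance $T$ of $J$. Lemma~\ref{mf}, and Lemma~\ref{ek} combined with \eqref{jensen}, give
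\begin{equation}\label{weak}
\operatorname{meas}\{t\in J:|g|>\lambda\}\le CH/\lambda\quad(\lambda>0),\qquad\int_J|\dot u|\le CH .
\end{equation}

The set $\{t\in\R:2h|p'|\ge|p|\}$ consists of at most $CH$ intervals, of total length at most $CHh$. Let $G$ be the set of points of $J$ at distance greater than $h$ from it. Then $G$ has at most $CH$ components, and $J\setminus G$ meets at most $CH$ sampling intervals. Within distance $h$ of $G$, we have $w\neq0$ and $|g|\le1/(2h)$. Integrating \eqref{weak} over $\lambda$ yields
\begin{equation}\label{mom}
\int_G|g|\le CH\Lambda,\qquad\int_Gh^2|g|^3\le CH .
\end{equation}

\emph{The state.} On $G$, define
\[
\zeta=\xi/|w|,\qquad r=(|\zeta|^2+h^2)^{1/2},\qquad\chi=u^T\zeta/r .
\]
There $\max_{[t-h,t]}|w|\le2|w(t)|$, so \eqref{drift} gives $|\dot\xi-w|\le5Lr|w|$. Hence $\dot\zeta=u-g\zeta+O(Lr)$, and differentiation gives
\begin{equation}\label{ode}
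\frac{\dot r}{r}=\frac\chi r-g\Big(1-\frac{h^2}{r^2}\Big)+O(L),\qquad
\dot\chi=\frac{1-\chi^2}{r}-g\chi\frac{h^2}{r^2}+O(L+|\dot u|).
\end{equation}
We have $1-\chi^2\ge h^2/r^2$. Distinguishing the cases $|g|r\le\frac12$ and $|g|r>\frac12$, we obtain
\[
|g|\frac{h^2}{r^2}\le\frac{1-\chi^2}{2r}+4h^2|g|^3 .
\]
Integrate the second equation of \eqref{ode} over the components of $G$. Using $|\chi|\le1$, \eqref{weak} and \eqref{mom}, we get
\[
\int_G\frac{1-\chi^2}{r}\le CH,\qquad\text{and then}\qquad\int_G|\dot\chi|\le CH .
\]

Let $\psi=\log_+(T/(Hr))\in[0,\Lambda]$. Where $r<T/H$, the first equation of \eqref{ode} gives $\chi^2/r=-\chi\dot\psi+O(|g|+L)$. Elsewhere $\dot\psi=0$ almost everywhere, and $1/r\le H/T$. Integration by parts gives $|\int_G\chi\dot\psi|\le CH\Lambda$. Altogether,
\begin{equation}\label{budget}
\int_G(1/r+L)\le CH\Lambda .
\end{equation}

\emph{The events.} Let $J_k=[t_k,t_{k+1}]\subset G$ end in an event. By \eqref{budget}, it suffices to show that $\int_{J_k}(1/r+L)\ge\sigma_0/C$.

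Suppose first that $|\zeta|<h$ somewhere in $J_k$. By \eqref{ode}, $|\dot r|\le1+Cr/h$. Since $|J_k|\ge h$, we have $r\le Ch$ on a subinterval of length $h/2$, and the bound follows.

Otherwise $r|w|\le\sqrt2|\xi|$ on $J_k$. Put $S=\max_{J_k}|\xi|>0$ and $V=\int_{J_k}|\dot\xi|$. Then $V\le CS\int_{J_k}(1/r+L)$. The event gives $V\ge\sigma_0|x_k|$, so $S\le|x_k|+V\le2V/\sigma_0$. The bound follows again.\qed

\end{document}
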